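\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\bfV}{\bm{V}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\barE}{\bar E^-[0,1]}

\begin{document}

\title[A Short Proof of Local Asymptotic Normality]{A Short Proof of Local Asymptotic Normality near Standard Generalized Pareto Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{af11} obtained local asymptotic normality (LAN) of the point process of exceedances for processes in a $\delta$-neighborhood of a standard generalized Pareto process. We give a short, self-contained proof under the same assumptions. After censoring at the threshold, the likelihood ratio of a single observation, minus one, is asymptotically proportional to the centered exceedance indicator. The theorem then follows by computing one mean and one variance.

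The argument also shows that the remainder of the LAN expansion vanishes in quadratic mean, uniformly over bounded sets of local parameters.
\end{abstract}

\maketitle

\section{Introduction}

Let $\psi$ be a continuous, positive and symmetric probability density on $\R$ which decreases on $[0,\infty)$. Let $\Psi$ be its distribution function, and put $\psi_\beta(s):=\beta\psi(\beta s)$ for $\beta>0$. Consider a max-stable process $\bfeta\in C[0,1]$ with
\begin{equation}\label{eq:fidis}
P(\eta_{t_j}\le x_j,\ j\le d)=\exp\left(-\int_\R\max_{j\le d}\abs{x_j}\psi_\beta(s-t_j)\,ds\right),\qquad x_j\le 0,\ t_j\in[0,1].
\end{equation}
Write $\barE$ for the bounded nonpositive functions on $[0,1]$ with finitely many discontinuities. A process $\bfV\in C[0,1]$ is a \textit{standard generalized Pareto process} (GPP) belonging to $\bfeta$ if, for some $x_0>0$,
\begin{equation}\label{eq:gpp}
P(\bfV\le f)=1+\log P(\bfeta\le f),\qquad f\in\barE,\ \norm f_\infty\le x_0;
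\end{equation}
see \citet{buihz08}. Inequalities between functions are pointwise, and a number also stands for the corresponding constant function.

Model \eqref{eq:fidis} is due to \citet{dehap06}. \citet{falk11} proved local asymptotic normality (LAN) in this model for exceedances observed at finitely many sites. The version for whole paths is the main result of \citet[Theorem~4.1]{af11}, who refer to Theorem~5.1 of \citet{falk11} for the argument. Its central sequence depends only on the number of exceedances. This phenomenon was characterized in a general framework by \citet{falk98} and \citet{fali98}.

The established method is written out in full, for closely related models, in \citet[Theorems~2.2 and~3.2]{af12}, and our comparison refers to that account. There the exceedances are represented as an iid sequence independent of their number, and the density of the point process is taken from \citet{reiss93}. The loglikelihood ratio then consists of two binomial terms and a sum of random length. Each of the three is expanded, the quadratic terms are treated by the law of large numbers, and the linear terms are recombined.

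The proof below needs no such splitting, no sums of random length and no theorems on point processes. We move every non-exceedance to a single atom, which leaves $n$ iid observations. Let $1+h_n$ be the likelihood ratio of one of them and $g_n$ its centered and scaled exceedance indicator. The assumptions say that $h_n/g_n$ converges uniformly to a constant off the atom. Since $h_n$ and $g_n$ both have mean zero, the same is true at the atom. This one relative estimate gives the mean and the variance of the LAN remainder.

The general devices are classical. Censoring is standard in threshold inference; see, e.g., \citet{leta96}. Controlling a remainder by its mean and variance is a step in Le~Cam's proof of LAN under differentiability in quadratic mean; see \citet[Theorem~7.2]{vdv98}. There the step is applied to square roots of likelihood ratios, and the return to logarithms takes a law of large numbers and a bound on the largest summand. Here the relative estimate lets us apply it to the logarithm itself.

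Section~\ref{sec:aux} derives the exceedance probability from \eqref{eq:fidis} and \eqref{eq:gpp}. Section~\ref{sec:est} treats the number of exceedances and the resulting estimator of $\beta$. These two sections use the ideas of \citet{af11}, with complete proofs. The new argument is in Section~\ref{sec:lan}.

\section{Auxiliary Results and Tools}\label{sec:aux}

We parametrize the model by $\vartheta:=2\Psi(-\beta/2)\in(0,1)$. Let $\delta>0$. A nonpositive process $\bfX\in C[0,1]$ lies in a \textit{$\delta$-neighborhood} of $\bfV$ if there are $\varepsilon_0>0$ and a real-valued functional $K$ such that
\begin{equation}\label{cond:C}
P(\bfX>uf)=P(\bfV>uf)\left(1+u^\delta K(f)+o(u^\delta)\right),\qquad u\downarrow0,\tag{C}
\end{equation}
for each $f\in\barE$ with $\norm f_\infty\le\varepsilon_0$. Only constant $f$ will be needed.

\begin{lemma}\label{lem:tail}
Condition \eqref{cond:C} implies, with $\kappa:=\varepsilon_0^{-\delta}K(-\varepsilon_0)$,
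\[
P(\bfX>c)=\abs c\vartheta\left(1+\kappa\abs c^\delta+o(\abs c^\delta)\right),\qquad c\uparrow0.
\]
\end{lemma}

\begin{proof}
By \eqref{cond:C} with $f=-\varepsilon_0$ and $u=\abs c/\varepsilon_0$, it suffices to show $P(\bfV>c)=\abs c\vartheta$ for $-x_0<c<0$. We have $\bfeta\le0$ a.s.\ by \eqref{eq:fidis} and continuity, hence $\bfV\le0$ a.s.\ by \eqref{eq:gpp}. For a finite nonempty $A\subset[0,1]$, the choice $f=c1_A$ in \eqref{eq:gpp} therefore gives
\[
E\Big(\max_{t\in A}1_{\{V_t>c\}}\Big)=\abs c\int_\R\max_{t\in A}\psi_\beta(s-t)\,ds.
\]
Let $T\subset[0,1]$ be finite with $0,1\in T$. Applying the identity $\min_{t\in T}a_t=\sum_{\emptyset\ne A\subset T}(-1)^{\abs A+1}\max_{t\in A}a_t$ on both sides, we get
\[
P(V_t>c,\ t\in T)=\abs c\int_\R\min_{t\in T}\psi_\beta(s-t)\,ds=2\abs c\int_{1/2}^\infty\psi_\beta(s)\,ds=\abs c\vartheta,
\]
because the minimum is attained at the endpoint of $[0,1]$ farther from $s$. Let $T$ increase to $\mathbb Q\cap[0,1]$. Continuity of the paths yields $P(\bfV>c)\le\abs c\vartheta\le P(\bfV\ge c)$. Consequently $P(\bfV>c)\ge P(\bfV\ge c')\ge\abs{c'}\vartheta$ for $c<c'<0$, and we let $c'\downarrow c$.
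\end{proof}

\section{Estimation of $\beta$}\label{sec:est}

Let $\bfX^{(1)},\dots,\bfX^{(n)}$ be independent copies of $\bfX$, whose law depends on $\vartheta$. Fix $\vartheta_0=2\Psi(-\beta_0/2)$ and assume \eqref{cond:C} under $P_{\vartheta_0}$. From now on the thresholds $c_n<0$ satisfy
\begin{equation}\label{eq:thresholds}
c_n\to0,\qquad k_n:=n\abs{c_n}\to\infty.
\end{equation}
We work with the censored observations
\[
S_i:=\min\Big(1,\ \sup_{t\in[0,1]}\big(X^{(i)}_t/c_n\big)\Big),\qquad i\le n.
\]
For each $n$ they are iid, and $S_i<1$ exactly if $\bfX^{(i)}>c_n$. Let $\tau(n)$ be the number of such $i$, and put
\[
p_n:=P_{\vartheta_0}(\bfX>c_n),\qquad g_n(s):=\frac{1_{[0,1)}(s)-p_n}{k_n^{1/2}},\qquad Z_n:=\frac{\tau(n)-k_n\vartheta_0}{k_n^{1/2}}.
\]
For a function $g$ we abbreviate $E_{\vartheta_0}(g(S_1))$ by $E_0g$. Lemma~\ref{lem:tail} gives $p_n/\abs{c_n}\to\vartheta_0$, and so
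\begin{equation}\label{eq:g}
E_0g_n=0,\qquad\norm{g_n}_\infty\to0,\qquad nE_0g_n^2=\frac{p_n(1-p_n)}{\abs{c_n}}\to\vartheta_0.
\end{equation}

\begin{prop}\label{prop:count}
If $n\abs{c_n}^{1+2\delta}\to\lambda\in[0,\infty)$, then $Z_n=\sum_{i\le n}g_n(S_i)+b_n$ with constants $b_n\to\lambda^{1/2}\kappa\vartheta_0$, and
\[
Z_n\to_{D_{\vartheta_0}}N\big(\lambda^{1/2}\kappa\vartheta_0,\vartheta_0\big).
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:tail}, $b_n=k_n^{1/2}(p_n/\abs{c_n}-\vartheta_0)=k_n^{1/2}\abs{c_n}^\delta(\kappa\vartheta_0+o(1))$. By \eqref{eq:g}, the characteristic function of the sum at $u\in\R$ is $\big(1-(u^2/2+o(1))E_0g_n^2\big)^n\to\exp(-u^2\vartheta_0/2)$.
\end{proof}

In particular, the estimators $\widehat\vartheta_n:=\tau(n)/k_n$ and $\widehat\beta_n:=-2\Psi^{-1}(\widehat\vartheta_n/2)$ are asymptotically normal. Indeed $k_n^{1/2}(\widehat\vartheta_n-\vartheta_0)=Z_n$, and the delta method gives $k_n^{1/2}(\widehat\beta_n-\beta_0)=-Z_n/\psi(\beta_0/2)+o_{P_{\vartheta_0}}(1)$. This is Theorem~3.3 of \citet{af11}, where $\kappa$ is written $K(-1)$.

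\section{LAN of Exceedances}\label{sec:lan}

The point process of exceedances above $c_n$ is
\[
N_{n,c_n}(B):=\#\{i\le n:\ S_i\in B\cap[0,1)\},\qquad B\subset\R\text{ Borel}.
\]
As usual, the space of finite point measures carries the $\sigma$-field generated by the maps $\mu\mapsto\mu(B)$.

The second assumption of \citet{af11} concerns the density $f_{\vartheta,c}(s)=\frac d{ds}P_\vartheta(\bfX>sc)$ of $\sup_t(X_t/c)$ on $[0,1)$. For some $L\in\R$, $\gamma>0$ and $c_0<0$,
\begin{equation}\label{cond:D}
\frac{f_{\vartheta,c}(s)}{f_{\vartheta_0,c}(s)}=1+L(\vartheta-\vartheta_0)+o(\abs{\vartheta-\vartheta_0})+O(\abs c^\gamma),\tag{D}
\end{equation}
uniformly in $s\in(0,1)$, $c\in[c_0,0)$ and $\vartheta$ near $\vartheta_0$. For $\xi\in\R$ put $\vartheta_n:=\vartheta_0+\xi k_n^{-1/2}$ and
\[
L_{n,c_n}(\vartheta_n\mid\vartheta_0):=\log\frac{d\mathcal L_{\vartheta_n}(N_{n,c_n})}{d\mathcal L_{\vartheta_0}(N_{n,c_n})}(N_{n,c_n}),
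\]
where $\mathcal L_\vartheta$ denotes the law under $\vartheta$. The next statement contains Theorem~4.1 of \citet{af11}, which asserts that $R_n(\xi)\to0$ in probability for fixed $\xi$.

\begin{theorem}\label{thm:lan}
Assume \eqref{cond:C} under $\vartheta_0$, \eqref{cond:D}, \eqref{eq:thresholds} and $n\abs{c_n}^{1+2\min(\delta,\gamma)}\to0$. Then $Z_n\to_{D_{\vartheta_0}}N(0,\vartheta_0)$ and
\[
L_{n,c_n}(\vartheta_n\mid\vartheta_0)=\xi LZ_n-\frac{\xi^2L^2\vartheta_0}2+R_n(\xi)
\ \to_{D_{\vartheta_0}}\ N\left(-\frac{\xi^2L^2\vartheta_0}2,\ \xi^2L^2\vartheta_0\right),
\]
where $E_{\vartheta_0}\big(R_n(\xi)^2\big)\to0$ uniformly for $\xi$ in bounded sets.
\end{theorem}

\begin{proof}
Put $a:=\xi L$ and let $n$ be large. All $o$-terms below are uniform in $s\in(0,1]$ and in bounded $\xi$.

The law of $S_1$ consists of the density $f_{\vartheta,c_n}$ on $(0,1)$ and an atom at $1$. Its law under $\vartheta_n$ thus has a density $1+h_n$ with respect to its law under $\vartheta_0$. This density is the quotient in \eqref{cond:D} on $(0,1)$ and the quotient of the two atoms at $1$. In particular $E_0h_n=0$. We claim that
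\begin{equation}\label{eq:key}
h_n=(a+o(1))\,g_n\qquad\text{on }(0,1].
\end{equation}
On $(0,1)$ we have $k_n^{1/2}g_n=1-p_n\to1$, while $k_n^{1/2}h_n=a+o(1)$ by \eqref{cond:D} and $k_n^{1/2}\abs{c_n}^\gamma\to0$. At the atom, $E_0h_n=E_0g_n=0$ and $g_n>0$ on $(0,1)$ then give
\[
\frac{h_n(1)}{g_n(1)}=\frac{E_0(h_n1_{(0,1)})}{E_0(g_n1_{(0,1)})}=a+o(1).
\]
This proves \eqref{eq:key}, and $\norm{h_n}_\infty\to0$ follows from \eqref{eq:g}.

The likelihood ratio of $(S_1,\dots,S_n)$ is a measurable function of the point process:
\[
\prod_{i\le n}(1+h_n(S_i))=(1+h_n(1))^{n-N_{n,c_n}([0,1))}\exp\left(\int\log(1+h_n)\,dN_{n,c_n}\right)=:\Lambda(N_{n,c_n}).
\]
Hence $P_{\vartheta_n}(N_{n,c_n}\in M)=E_{\vartheta_0}\big((1_M\Lambda)(N_{n,c_n})\big)$ for every measurable $M$, so $\Lambda$ is also the likelihood ratio of $N_{n,c_n}$. With $w_n:=\log(1+h_n)-ag_n$ we obtain
\begin{equation}\label{eq:sum}
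L_{n,c_n}(\vartheta_n\mid\vartheta_0)=a(Z_n-b_n)+\sum_{i\le n}w_n(S_i).
\end{equation}

By \eqref{eq:key} and $\log(1+x)=x-x^2/2+o(x^2)$,
\[
w_n=(h_n-ag_n)-\left(a^2/2+o(1)\right)g_n^2.
\]
The first term on the right has mean zero, and both terms are $o(\abs{g_n})$. So \eqref{eq:g} yields
\[
nE_0w_n\to-\frac{a^2\vartheta_0}2,\qquad nE_0w_n^2=o\left(nE_0g_n^2\right)\to0.
\]
The sum in \eqref{eq:sum} has mean $nE_0w_n$ and variance at most $nE_0w_n^2$. It therefore tends to $-a^2\vartheta_0/2$ in quadratic mean. Proposition~\ref{prop:count} with $\lambda=0$ gives $b_n\to0$ and the limit law of $Z_n$, which finishes the proof.
\end{proof}

The application to efficiency can be shortened too. \citet{af11} show that $\widehat\vartheta_n$ is efficient if $L=1/\vartheta_0$, note this equality for a particular class of processes, and construct a second estimator for general $L$. When \eqref{cond:C} holds throughout the model, no other value of $L$ can occur. Recall that estimators $\widetilde\vartheta_n$ based on $N_{n,c_n}$ are \textit{regular} if $k_n^{1/2}(\widetilde\vartheta_n-\vartheta_n)$ has under $\vartheta_n$ a limit law that is the same for all $\xi$.

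\begin{cor}
In the setting of Theorem~\ref{thm:lan}, let \eqref{cond:C} hold under every $\vartheta$ near $\vartheta_0$. Then $L=1/\vartheta_0$, and $\widehat\vartheta_n$ is regular with limit law $N(0,\vartheta_0)$. No regular estimator sequence has a limit law of smaller variance.
\end{cor}

\begin{proof}
Integrating \eqref{cond:D} over $(0,1)$ against $f_{\vartheta_0,c}(s)\,ds$ gives
\[
\frac{P_\vartheta(\bfX>c)}{P_{\vartheta_0}(\bfX>c)}=1+L(\vartheta-\vartheta_0)+o(\abs{\vartheta-\vartheta_0})+O(\abs c^\gamma).
\]
For fixed $\vartheta$ and $c\uparrow0$, the left side tends to $\vartheta/\vartheta_0$ by Lemma~\ref{lem:tail}. Thus $(1/\vartheta_0-L)(\vartheta-\vartheta_0)=o(\abs{\vartheta-\vartheta_0})$, i.e., $L=1/\vartheta_0$.

The rest is the usual deduction from LAN. By Le~Cam's third lemma \citep[Example~6.7]{vdv98}, passing from $\vartheta_0$ to $\vartheta_n$ shifts the normal limit of $Z_n$ by its limiting covariance with the loglikelihood ratio, which is $\xi L\vartheta_0=\xi$. Hence $k_n^{1/2}(\widehat\vartheta_n-\vartheta_n)=Z_n-\xi\to_{D_{\vartheta_n}}N(0,\vartheta_0)$. By the convolution theorem \citep[Theorem~8.4.1]{pfanz94}, under LAN with information $I>0$ the limit law of any regular estimator sequence is the convolution of $N(0,1/I)$ with a probability measure. Here $I=L^2\vartheta_0=1/\vartheta_0$.
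\end{proof}

\end{document}
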